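\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\BMA}{\textsc{BMA-GAI}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\hS}{\widehat{\mathcal S}}
\newcommand{\hmu}{\widehat\mu}

\title{Optimal Coverage in Budgeted Multi-Attribute Verification\\
via Pull Counting and H\"older's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that verifies LLM answers must divide one budget among many candidates and several costly checks. \citet{xue2026} model this task as multi-attribute good-arm identification and prove that their algorithm \BMA{} certifies, to first order, as many candidates as any reliable policy can. We give a short, self-contained proof of both halves of this result for the unmodified algorithm. Achievability follows from a bound on the number of pulls of each arm--attribute pair in the actual budgeted run, with no auxiliary process, coupling, or analysis of completion times. The converse follows from one application of H\"older's inequality in which the noise cancels exactly. The argument also improves the error exponent in the converse and allows means to equal their thresholds.
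\end{abstract}

\section{Introduction}

One way to spend computation at test time is to generate many answers with a large language model (LLM) and let verifiers decide which to keep \citep{cobbe2021}. Verifiers are noisy, they have different prices, and an answer may have to pass several of them. The number of answers that can be accepted with confidence therefore depends on how the verification budget is divided.

\citet{xue2026} determine this number asymptotically. In their model, each good candidate $q$ has a complexity $h_q$. With error probability $\delta\downarrow0$ and budget $b\log(1/\delta)$, the best possible coverage is the largest number of good candidates whose complexities sum to at most $b$, apart from finitely many critical values of $b$. Their main result is that the algorithm \BMA{} attains this coverage and that no reliable policy exceeds it.

Their achievability proof takes four lemmas and an intermediate proposition. It introduces a version of the algorithm with no budget, bounds its exploration counts from both sides, and shows that its target stabilizes. It then estimates first crossing times, solves a quadratic inequality for the completion cost, and transfers the result to the real algorithm by a coupling. Their converse truncates a likelihood ratio and controls the remainder with a maximal inequality for Gaussian random walks. We ask: \emph{can both bounds be read directly from the sample counts of the budgeted run?}

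We show that they can. Our contributions are the following.
\begin{itemize}
\item We prove achievability by counting pulls. The budget allows at most $n=O(\log(1/\delta))$ rounds. If the algorithm pulls a pair that already has $\sqrt n$ samples, its own exploration test must have failed, so every active pair is well sampled. On a single concentration event, such a pull must go to an unresolved attribute of the cheapest active arm. This caps every count, and adding the caps finishes the proof.

\item We prove the converse without a concentration estimate. A weighted geometric mean of two exponential martingales depends on the sample count alone, so H\"older's inequality bounds the Laplace transform of that count. This gives the per-attribute error bound $\delta^{\varepsilon^2/4}$ for every $\delta$, in place of $2\delta^{\varepsilon^2/64}$ for small $\delta$.

\item We recover the original statements in full, including conditionally sub-Gaussian feedback for achievability, tied complexities, and uniformity over policies in the converse. The assumption that no mean equals its threshold is not needed. The tools are bounded optional stopping, a Gaussian change of measure, and the inequalities of Markov and H\"older.
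\end{itemize}

\section{Related Work}

\paragraph{Good-Arm Identification and Budgeted Verification.}
Good-arm identification was introduced by \citet{kano2019}. \citet{cho2025} obtain asymptotically minimax expected identification times for bounded rewards, and \citet{jourdan2026} give anytime guarantees for finding one good arm. The model, algorithm, and optimality theorem studied here are due to \citet{xue2026}, whose proof is the only earlier one we know. We keep three of its ingredients and prove them again below: the standard supermartingale argument for reliability, the comparison of cost indices at the core of their stabilization lemma (our Lemma~\ref{lem:target}), and the reduction of the converse to one arm--attribute pair at a time. Our contribution is the counting argument in Appendix~\ref{app:achievable} and the proof of Lemma~\ref{lem:evidence}, which replace the rest.

\paragraph{Upper Bounds in Pure Exploration.}
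Forced exploration at rate $\sqrt t$ appears in Track-and-Stop \citep{garivier2016}, and selection of the first plausible answer in a fixed order appears in Sticky Track-and-Stop \citep{degenne2019}. Both analyses use a concentration event attached to a deterministic horizon, as we do. Bounding a count by examining the last pull is familiar from fixed-budget identification \citep{audibert2010,locatelli2016}. We apply that device to \BMA{}, whose hard budget supplies the horizon.

\paragraph{Change of Measure and Strong Converses.}
The relative-entropy inequality of \citet{kaufmann2016} bounds expected sample counts, whereas the coverage limit requires a bound with probability tending to one. \citet{xue2026} obtain one by truncating a likelihood ratio, in the style of \citet{lai1985}. The use of H\"older's inequality, or equivalently R\'enyi divergence, for strong converses is classical in information theory \citep{arimoto1973,polyanskiy2010}; see \citet{bruno2026} for recent fixed-sample testing bounds. Combining two likelihood ratios to bound the expected size of a sequential test goes back to \citet{hoeffding1953}. Lemma~\ref{lem:evidence} adapts these ideas to the random count of one pair.

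\section{Preliminaries}

We use the model of \citet{xue2026}. There are $Q$ arms, each with $M$ attributes, and so $D=QM$ arm--attribute pairs. Attribute $m$ has a known cost $c_m>0$ and a known threshold $\xi_m\in(0,1)$. Pair $(q,m)$ has an unknown mean $\mu_{q,m}\in[0,1]$. We write $\mu_q=(\mu_{q,m})_{m\in[M]}$, and $c_{\min}$ and $c_{\max}$ for the smallest and largest costs.

\paragraph{Budgeted bandit interaction.}
In round $t$, a policy pulls a pair $(q_t,m_t)$ determined by the history $\mathcal F_{t-1}$, which includes its internal randomness. It observes a score $Y_t$ with conditional mean $\mu_{q_t,m_t}$ and
\begin{equation}
\EE\bigl[e^{\theta(Y_t-\mu_{q_t,m_t})}\mid\mathcal F_{t-1}\bigr]\le e^{\theta^2/2}
\qquad\text{for all }\theta\in\mathbb R.
\label{eq:subg}
\end{equation}
The first $t$ rounds cost $C_t=\sum_{s\le t}c_{m_s}$. After them, pair $(q,m)$ has count $N_{q,m}(t)$ and empirical mean $\hmu_{q,m}(t)$, taken to be zero before the first pull. At a stopping time $T$, the policy returns an $\mathcal F_T$-measurable set $\hS\subseteq[Q]$. It \emph{respects the budget} $B$ if $C_T\le B$ almost surely, in which case
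\begin{equation}
T\le n:=B/c_{\min}.
\label{eq:horizon}
\end{equation}

\paragraph{Good arms and reliable coverage.}
The good arms form the set $\G=\{q:\mu_{q,m}\ge\xi_m\text{ for all }m\}$. A policy is \emph{$\delta$-reliable} if $\PP_\mu(\hS\subseteq\G)\ge1-\delta$, and its \emph{coverage} is $|\hS|$. In the \emph{Gaussian model}, each pull of $(q,m)$ gives an independent $\mathcal N(\mu_{q,m},1)$ score. The class $\Pi_\delta(B)$ consists of the policies that are $\delta$-reliable and respect $B$ on every Gaussian instance.

\section{Algorithm}

We recall \BMA{} \citep{xue2026}, which takes as input $B>0$ and $\delta\in(0,1/2)$.

\paragraph{Observation and certification.}
Each pair has a certificate $L_{q,m}$, initially zero. When $N_{q,m}(t)\ge1$, it is updated by
\begin{equation}
L_{q,m}(t)=\max\left\{L_{q,m}(t-1),\;
\hmu_{q,m}(t)-\sqrt{\frac{2\log(4DN_{q,m}(t)^2/\delta)}{N_{q,m}(t)}}\right\}.
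\label{eq:cert}
\end{equation}
The \emph{unresolved} attributes of arm $q$ are $\mathcal U_q(t)=\{m:L_{q,m}(t)<\xi_m\}$. An arm is \emph{active} while it has an unresolved attribute, and is \emph{certified} from then on. Let $\mathcal Q_t$ and $\mathcal S_t$ be the sets of active and certified arms. A pair is active when its arm is.

\paragraph{Budget update and termination.}
The affordable attributes are $\mathcal M_t=\{m:C_t+c_m\le B\}$. The algorithm stops at the first time $T$ at which $\mathcal Q_T$ or $\mathcal M_T$ is empty, and returns $\hS(B)=\mathcal S_T$.

\paragraph{Sampling decision.}
Each pair has an allocation interval with endpoints
\begin{equation}
\ell_{q,m}(t)=\hmu_{q,m}(t)-\sqrt{\frac{8\log(t+1)}{N_{q,m}(t)}},\qquad
u_{q,m}(t)=\hmu_{q,m}(t)+\sqrt{\frac{8\log(t+1)}{N_{q,m}(t)}};
\label{eq:interval}
\end{equation}
an unsampled pair has the interval $[0,1]$. With $x_+=\max\{x,0\}$ and $1/0=\infty$, let
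\[
H(z)=\sum_{m=1}^M\frac{2c_m}{(z_m-\xi_m)_+^2},\qquad z\in\mathbb R^M.
\]
The cost indices of arm $q$ are $H_q^-(t)=H(u_q(t))$ and $H_q^+(t)=H(\ell_q(t))$, where $u_q$ and $\ell_q$ are its vectors of endpoints. Both indices are set to $\infty$ if $\mathcal U_q(t)\cap\mathcal M_t=\varnothing$. Round $t+1$ uses the first of the following rules that applies.
\begin{enumerate}
\item[(i)] If some pair in $\mathcal Q_t\times\mathcal M_t$ has count below $\sqrt{t+1}/D$, pull a least-sampled pair in that set.
\item[(ii)] If $H_q^+(t)=\infty$ for every active $q$, pull a least-sampled pair in $\mathcal Q_t\times\mathcal M_t$.
\item[(iii)] Let $q$ be the smallest index in
\[
\mathcal P_t=\Bigl\{p\in\mathcal Q_t:H_p^-(t)\le\min_{i\in\mathcal Q_t}H_i^+(t)\Bigr\},
\]
and pull $(q,m)$, where $m\in\mathcal U_q(t)\cap\mathcal M_t$ minimizes $N_{q,m}(t)(u_{q,m}(t)-\xi_m)^2$.
\end{enumerate}

\section{Theoretical Guarantees}

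The four statements below contain the identically numbered statements of \citet{xue2026}. Appendix~\ref{app:proofs} proves all of them.

\begin{proposition}[Reliability and feasibility]
\label{prop:safe}
Under Eq.~(\ref{eq:subg}), \BMA{} respects every budget $B>0$, and
$\PP_\mu(\mathcal S_t\subseteq\G\text{ for all }t\le T)\ge1-\delta$.
\end{proposition}

In particular, \BMA{} belongs to $\Pi_\delta(B)$. To describe its coverage, put
\[
\Delta_{q,m}=\mu_{q,m}-\xi_m,\qquad
h_q=H(\mu_q),\qquad
T_k^*(\mu)=\min_{S\subseteq\G,\;|S|=k}\;\sum_{q\in S}h_q
\quad(0\le k\le|\G|).
\]
Thus $h_q=\sum_m2c_m/\Delta_{q,m}^2$ when all gaps of arm $q$ are positive, and $h_q=\infty$ otherwise. \citet{xue2026} assume that no gap is zero. We allow zero gaps, so $T_k^*(\mu)$ may be infinite. The maxima below range over $k\in\{0,\ldots,|\G|\}$, and $B_\delta=b\log(1/\delta)$.

\begin{theorem}[Achievable coverage]
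\label{thm:achievable}
Assume Eq.~(\ref{eq:subg}). For $b>0$ and $\varepsilon\in(0,1)$, let
$\underline K_\varepsilon(b)=\max\{k:(1+\varepsilon)T_k^*(\mu)<b\}$.
For all sufficiently small $\delta$, the output of \BMA{} obeys
\[
\PP_\mu\Bigl(\hS(B_\delta)\subseteq\G,\ |\hS(B_\delta)|\ge\underline K_\varepsilon(b)\Bigr)
\ge1-\delta-\frac{2Dc_{\min}}{B_\delta}.
\]
In particular, this probability tends to one as $\delta\downarrow0$.
\end{theorem}

How small $\delta$ must be depends only on $b$, $\varepsilon$, the means, the thresholds, and the costs. The next theorem gives the matching limit for all reliable policies.

\begin{theorem}[Coverage limit]
\label{thm:converse}
Assume the Gaussian model. For $b>0$ and $\varepsilon\in(0,1)$, let
$\overline K_\varepsilon(b)=\max\{k:(1-\varepsilon)T_k^*(\mu)\le b\}$.
For every $\delta\in(0,1)$,
\[
\sup_{\pi\in\Pi_\delta(B_\delta)}
\PP_{\mu,\pi}\bigl(|\hS|>\overline K_\varepsilon(b)\bigr)
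\le\delta+|\G|M\,\delta^{\varepsilon^2/4}.
\]
In particular, this supremum tends to zero as $\delta\downarrow0$.
\end{theorem}

The two coverage levels agree for small $\varepsilon$ unless $b$ is one of the values $T_k^*(\mu)$, which yields the optimality result.

\begin{corollary}[First-order optimal coverage]
\label{cor:optimal}
Assume the Gaussian model. Let $b>0$ differ from every $T_k^*(\mu)$, and let $K(b)=\max\{k:T_k^*(\mu)\le b\}$. As $\delta\downarrow0$, the output of \BMA{} obeys
\[
\PP_\mu\Bigl(\hS(B_\delta)\subseteq\G,\ |\hS(B_\delta)|=K(b)\Bigr)\longrightarrow1,
\]
and both $\EE_\mu|\hS(B_\delta)|$ and $\sup_{\pi\in\Pi_\delta(B_\delta)}\EE_{\mu,\pi}|\hS|$ converge to $K(b)$.
\end{corollary}

\section{Conclusion and Future Work}

The optimality theorem of \citet{xue2026} reduces to two bounds on sample counts. With high probability, until the $k$ cheapest good arms are certified, \BMA{} gives each of their attributes at most about $2\log(1/\delta)/\Delta_{q,m}^2$ pulls and spends only $O(\sqrt{\log(1/\delta)})$ elsewhere. Any reliable policy needs about that many pulls for each attribute of each arm it returns.

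Like the original analysis, ours leaves the critical budgets open, and Theorem~\ref{thm:achievable} may require very small $\delta$. It would be useful to find the limiting coverage at $b=T_k^*(\mu)$ and to obtain sharp guarantees at moderate confidence.

\newpage
\appendix

\section{Proofs for \BMA}
\label{app:proofs}

Consider any policy that respects the budget. For a pair $(q,m)$ and $\theta\in\mathbb R$, let
\[
Z_t(\theta)=\exp\Bigl(N_{q,m}(t)\bigl[\theta(\hmu_{q,m}(t)-\mu_{q,m})-\theta^2/2\bigr]\Bigr).
\]
This process starts at one and changes only when $(q,m)$ is pulled, when it is multiplied by $e^{\theta(Y_t-\mu_{q,m})-\theta^2/2}$. It is a supermartingale by Eq.~(\ref{eq:subg}). Since $T$ is bounded by Eq.~(\ref{eq:horizon}), optional stopping gives
\begin{equation}
\EE_\mu Z_\sigma(\theta)\le1\qquad\text{for every stopping time }\sigma\le T.
\label{eq:super}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:safe}}

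\begin{lemma}[Deviation at a given count]
\label{lem:dev}
For every pair $(q,m)$, integer $j\ge1$, and $x>0$,
\[
\PP_\mu\Bigl(\exists t\le T:\ N_{q,m}(t)=j,\
|\hmu_{q,m}(t)-\mu_{q,m}|\ge\sqrt{2x/j}\Bigr)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $\sigma$ be the time of the $j$th pull of the pair, or $T$ if there is none, and let $\theta=\sqrt{2x/j}$. On the stated event, $Z_\sigma(\theta)+Z_\sigma(-\theta)\ge e^{j\theta^2/2}=e^x$. Apply Markov's inequality and Eq.~(\ref{eq:super}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Every rule pulls an affordable attribute, so $C_T\le B$. Apply Lemma~\ref{lem:dev} with $x=\log(4Dj^2/\delta)$ to every pair and every $j$. These events have total probability at most $\sum_{j\ge1}\delta/(2j^2)<\delta$. Outside them, Eq.~(\ref{eq:cert}) and $\mu_{q,m}\ge0$ give $L_{q,m}(t)\le\mu_{q,m}$ for all pairs and times, so every certified arm is good.
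\end{proof}

\subsection{Proof of Theorem~\ref{thm:achievable}}
\label{app:achievable}

Rank all arms by increasing $h_q$, breaking ties in favor of the smaller index. The map $H:\mathbb R^M\to(0,\infty]$ is continuous and nonincreasing in each coordinate. Since there are finitely many arms, we can fix $\gamma>0$ such that
\begin{equation}
H(\mu_p-\gamma)<\min_{i:\,h_i>h_p}H(\mu_i+\gamma)
\qquad\text{whenever }h_p<\infty.
\label{eq:gamma}
\end{equation}
Here the shifts by $\gamma$ act on every coordinate, and an empty minimum is $\infty$.

\begin{lemma}[Target under accurate intervals]
\label{lem:target}
Let $t<T$. Suppose that $\mathcal M_t=[M]$, that rule~(i) does not apply, and that the allocation interval of every active pair contains its mean and has length at most $\gamma$. If the first active arm $p$ in the ranking has $h_p<\infty$, then round $t+1$ pulls an unresolved attribute of $p$.
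\end{lemma}

\begin{proof}
Every active arm $i$ has an affordable unresolved attribute, so monotonicity of $H$ gives
\[
H(\mu_i+\gamma)\le H_i^-(t)\le h_i\le H_i^+(t)\le H(\mu_i-\gamma).
\]
By Eq.~(\ref{eq:gamma}), $H_p^+(t)<\infty$, so rule~(iii) is used. We have $p\in\mathcal P_t$, because $H_p^-(t)\le h_p\le h_i\le H_i^+(t)$ for all active $i$. An active arm with index $i<p$ must have $h_i>h_p$. Then $H_i^-(t)>H_p^+(t)$ by Eq.~(\ref{eq:gamma}), so $i\notin\mathcal P_t$. Hence $p=\min\mathcal P_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:achievable}]
Let $k=\underline K_\varepsilon(b)$, and let $S$ consist of the first $k$ arms in the ranking. Since $T_k^*(\mu)$ is finite and $h_q=\infty$ outside $\G$, we have $\sum_{q\in S}h_q=T_k^*(\mu)<b$. Put
\[
n=\frac{B_\delta}{c_{\min}},\qquad
\beta=\Bigl(\sqrt{\log(4Dn^2/\delta)}+\sqrt{2\log n}\Bigr)^2.
\]
As $n$ is a fixed multiple of $\log(1/\delta)$, we have $\beta/\log(1/\delta)\to1$. Thus, for all sufficiently small $\delta$, we have $n>1$ and
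\begin{equation}
\frac{32D\log n}{n^{1/4}}\le\gamma^2,\qquad
\beta\,T_k^*(\mu)+Dc_{\max}(1+\sqrt n)\le B_\delta-c_{\max}.
\label{eq:small}
\end{equation}
Let $\mathcal E$ be the event that
\[
|\hmu_{q,m}(t)-\mu_{q,m}|\le\sqrt{\frac{4\log n}{N_{q,m}(t)}}
\qquad\text{for all $(q,m)$ and all $t\le T$ with $N_{q,m}(t)\ge1$}.
\]
Lemma~\ref{lem:dev} with $x=2\log n$, summed over the $D$ pairs and the counts $j\le n$, gives $\PP_\mu(\mathcal E^c)\le2D/n$. By Proposition~\ref{prop:safe}, it suffices to show that all of $S$ is certified on $\mathcal E$.

Suppose that $\mathcal E$ holds and some arm of $S$ is never certified. Then the first active arm always lies in $S$, and the run ends with $\mathcal M_T=\varnothing$. Let $\tau\le T$ be the first time at which $\mathcal M_\tau\ne[M]$, so that $C_\tau>B_\delta-c_{\max}$.

Consider any $t<\tau$ such that the pair $(q,m)$ pulled in round $t+1$ has $N_{q,m}(t)\ge\sqrt n$. Then $\sqrt n\le t+1\le n$. Rule~(i) pulls only pairs with count below $\sqrt{t+1}/D\le\sqrt n$, so it did not apply. This means that every active pair has count at least $\sqrt{t+1}/D\ge n^{1/4}/D$. By Eqs.~(\ref{eq:interval}) and~(\ref{eq:small}), their allocation intervals have length at most $\gamma$. These intervals contain their means on $\mathcal E$, because $8\log(t+1)\ge4\log n$. Lemma~\ref{lem:target} now shows that $q\in S$ and $L_{q,m}(t)<\xi_m$. By Eq.~(\ref{eq:cert}) and $\mathcal E$, it follows that
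\[
0<\Delta_{q,m}
<\sqrt{\frac{2\log(4Dn^2/\delta)}{N_{q,m}(t)}}+\sqrt{\frac{4\log n}{N_{q,m}(t)}}
=\sqrt{\frac{2\beta}{N_{q,m}(t)}}.
\]

So in the first $\tau$ rounds, a pair $(q,m)$ is pulled only if its count is below $\sqrt n$, or if $q\in S$ and its count is below $2\beta/\Delta_{q,m}^2$. Considering its last pull, we obtain
\[
N_{q,m}(\tau)\le
\begin{cases}
1+\sqrt n+2\beta/\Delta_{q,m}^2,&q\in S,\\
1+\sqrt n,&q\notin S.
\end{cases}
\]
Multiply by $c_m$, sum over all pairs, and use Eq.~(\ref{eq:small}):
\[
C_\tau\le\beta\,T_k^*(\mu)+Dc_{\max}(1+\sqrt n)\le B_\delta-c_{\max}.
\]
This contradicts $C_\tau>B_\delta-c_{\max}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{lemma}[Samples needed to return an arm]
\label{lem:evidence}
In the Gaussian model, let $\delta,\varepsilon\in(0,1)$, $B>0$, and $\pi\in\Pi_\delta(B)$. For every $q\in\G$ and $m\in[M]$,
\[
\PP_{\mu,\pi}\Bigl(q\in\hS,\
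\Delta_{q,m}^2N_{q,m}(T)\le2(1-\varepsilon)\log(1/\delta)\Bigr)
\le\delta^{\varepsilon^2/4}.
\]
\end{lemma}

\begin{proof}
Write $A=\{q\in\hS\}$, $N=N_{q,m}(T)$, and $\Delta=\Delta_{q,m}$. Take $d\in(\Delta,\mu_{q,m})$, and let $\lambda$ be the instance obtained by lowering $\mu_{q,m}$ by $d$. Then $\lambda_{q,m}\in(0,\xi_m)$, so $q$ is not good under $\lambda$. Each pull of $(q,m)$ multiplies the likelihood ratio of $\lambda$ to $\mu$ by $e^{-d(Y_t-\mu_{q,m})-d^2/2}$, and nothing else changes it. Since $T$ is bounded under both instances, the ratio on $\mathcal F_T$ is $Z_T(-d)$. Reliability therefore gives
\[
\EE_\mu[\mathbf 1_AZ_T(-d)]=\PP_\lambda(A)\le\delta.
\]
Let $s=\varepsilon/2$ and $a=s/(1-s)$. Because $(1-s)a=s$ and $s+(1-s)a^2=a$, the empirical mean cancels in the product
\[
Z_T(-d)^s\,Z_T(ad)^{1-s}=e^{-ad^2N/2}.
\]
By H\"older's inequality and Eq.~(\ref{eq:super}),
\[
\EE_\mu\bigl[\mathbf 1_Ae^{-ad^2N/2}\bigr]
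\le\bigl(\EE_\mu[\mathbf 1_AZ_T(-d)]\bigr)^s\bigl(\EE_\mu Z_T(ad)\bigr)^{1-s}
\le\delta^s.
\]
Letting $d\downarrow\Delta$ gives $\EE_\mu[\mathbf 1_Ae^{-a\Delta^2N/2}]\le\delta^s$ by monotone convergence. On the event in the lemma, the integrand is at least $\delta^{a(1-\varepsilon)}$. That event thus has probability at most
$\delta^{s-a(1-2s)}=\delta^{s^2/(1-s)}\le\delta^{\varepsilon^2/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix $\pi\in\Pi_\delta(B_\delta)$. With probability at least $1-\delta-|\G|M\delta^{\varepsilon^2/4}$, we have $\hS\subseteq\G$ and none of the events in Lemma~\ref{lem:evidence} occurs. Every returned arm then has positive gaps, and
\[
b\ge\sum_{q\in\hS}\sum_{m=1}^M\frac{c_mN_{q,m}(T)}{\log(1/\delta)}
\ge(1-\varepsilon)\sum_{q\in\hS}h_q
\ge(1-\varepsilon)\,T^*_{|\hS|}(\mu).
\]
Hence $|\hS|\le\overline K_\varepsilon(b)$.
\end{proof}

If $\mu$ has no zero gap, neither do the alternatives $\lambda$ used above. The proof therefore also applies when the guarantees defining $\Pi_\delta(B)$ are required only on instances without zero gaps.

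\subsection{Proof of Corollary~\ref{cor:optimal}}

\begin{proof}
Since $b$ differs from the finitely many values $T_k^*(\mu)$, we can choose $\varepsilon$ with $\underline K_\varepsilon(b)=\overline K_\varepsilon(b)=K(b)=:K$. By Proposition~\ref{prop:safe}, \BMA{} belongs to $\Pi_\delta(B_\delta)$, so both theorems apply to it and give the first claim. As $|\hS|\le Q$ for every policy,
\[
K\,\PP_\mu\bigl(|\hS(B_\delta)|\ge K\bigr)
\le\EE_\mu|\hS(B_\delta)|
\le\sup_\pi\EE_{\mu,\pi}|\hS|
\le K+Q\sup_\pi\PP_{\mu,\pi}\bigl(|\hS|>K\bigr),
\]
with suprema over $\Pi_\delta(B_\delta)$. Both ends tend to $K$ by Theorems~\ref{thm:achievable} and~\ref{thm:converse}.
\end{proof}

\end{document}
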